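# Robust Distributed Averaging: How Long Can an Optimal Attack Deviate from the Potential-Theoretic Strategy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time distributed averaging on an undirected network over a horizon $T$. An adversary may break $\ell$ links at a time, with no dwell-time constraint, while a designer strengthens links according to a fixed schedule with $K$ switches. Khanafer and Başar asserted that the adversary should always break the links of highest power dissipation, but this is known to fail. We bound the time for which it can fail. If $\ell$ is below the edge connectivity, every optimal attack breaks exactly those links outside a set of times of measure at most $C(K+1)$. The constant does not depend on the horizon, the initial state, or the time weighting of the utility. For arbitrary $\ell$ and nonincreasing weightings, the rule is violated for time at most $C(K+1+\ln(1+T))$. Examples show that the orders in $K$ and $T$ cannot be improved, and that the second bound can fail for increasing weightings.

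## I. Introduction

In distributed averaging, each agent moves its value toward those of its neighbors, and a connected network converges to the mean of the initial values [1]. A jammer who disables a few links at a time can delay this convergence. To assess the robustness of the protocol, one needs to know what the most damaging attacks look like.

Khanafer, Touri, and Başar [2] posed this problem as a game between an adversary and a network designer. The central result of Khanafer and Başar [3, Theorem 1] concerns a fixed strategy of the designer. It states that, under a dwell-time assumption, the adversary should at every instant break the $\ell$ links that dissipate the most power when the graph is read as an electrical network. We call this the *ranking rule*.

That statement is not true in general. Its proof neglects an error of order $\delta^2$ on each of $T/\delta$ subintervals, while the gain being tracked is of order $\delta$. Etesami [4] gave a counterexample to the optimality of the rule, and proved that a static, discrete-time version of the problem is NP-hard. For general switched consensus protocols, Ron, Margaliot, and Branicky [5] derived a maximum principle (MP) and showed that a worst-case control need not be bang-bang. These results leave a question open: *for how long can an optimal attack disagree with the ranking rule?*

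Our contributions are as follows.

- If the adversary cannot disconnect the network, every optimal attack coincides with the ranking rule except for a total time $C(K+1)$, where $K$ is the number of switches of the designer (Theorem 1). The bound is uniform over all horizons, initial states, and positive integrable weightings. The link weights need not be generic. For nonincreasing weightings, $C$ is explicit.
- Under the same connectivity condition, we give stronger integral bounds for a static designer and a nonincreasing weighting (Theorem 2). On an infinite horizon with constant or exponentially decaying weighting, every optimal attack is eventually constant (Theorem 3). This excludes Zeno behavior after a finite time, which partly addresses a question raised in [3].
- For any budget and any nonincreasing weighting, the rule is violated for time at most $C(K+1+\ln(1+T))$ (Theorem 4). Propositions 1 and 2 show that both the linear term in $K$ and the logarithmic term in $T$ are needed.

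The conclusions have the form of an exact turnpike property in measure [7], [8]. Turnpike theorems usually derive closeness to an optimal steady state from hyperbolicity or dissipativity [6], [7]. That information would not suffice here, because all actions are equivalent at consensus. We instead construct a decay rate that is monotone along every optimal attack, and charge the violations of the rule to its decrease.

Section II describes the model. Section III treats adversaries that cannot disconnect the network, and Section IV treats arbitrary budgets. Section V concludes. The Appendix contains the main estimate and the technical results.

### Notation and Terminology

The Euclidean norm is $\|\cdot\|$. For a set, $|\cdot|$ denotes cardinality or Lebesgue measure. Graphs are simple and undirected. For a link $e=\{i,j\}$ with $i<j$, the vector $d_e$ has entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. The span of these vectors is $\mathcal H$, which equals $\mathbf 1^\perp$ for a connected graph. Eigenvalues, operator norms, and matrix inequalities refer to restrictions to $\mathcal H$.

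## II. Problem Formulation

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected graph with $m$ links of weights $a_e>0$, and put $a=\min_e a_e$. Fix $b\ge0$ and an integer $1\le\ell\le m$. We call $(\mathcal G,(a_e),b,\ell)$ the *network data*.

The designer selects $v(t)\in\{0,b\}^{\mathcal E}$, which gives link $e$ the conductance $c_e(t)=a_e+v_e(t)$. Throughout, $v$ is fixed, right-continuous, and piecewise constant, with $K<\infty$ switches. In [3] the designer may modify at most $\ell$ links at a time. Our theorems do not need this restriction, and our examples respect it.

The adversary's action set and its convex hull are
$$U=\Big\{w\in\{0,1\}^{\mathcal E}:\sum_e w_e\le\ell\Big\},\qquad \bar U=\Big\{w\in[0,1]^{\mathcal E}:\sum_e w_e\le\ell\Big\}.$$
For $w\in\bar U$, let $L_w=\sum_e c_e(1-w_e)d_ed_e^T$. An *attack* is a measurable map $u:[0,T]\to\bar U$, and we write $L(t)=L_{u(t)}$. After subtracting the conserved average from the state, the adversary's problem is to maximize
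$$J(u)=\frac12\int_0^T k(t)\|x(t)\|^2dt\quad\text{subject to}\quad \dot x=-L(t)x,\quad x(0)=x_0\in\mathcal H\setminus\{0\}.$$
The weighting $k$ is positive and integrable, and $T$ is finite except in Theorem 3.

Outside the two examples, we choose the time unit so that $2\sum_{e\ni i}(a_e+b)\le1$ for every node $i$. Then $0\preceq L_w\preceq I$ and $c_e\le1/2$.

The *power* of link $e$ at a unit vector $\xi\in\mathcal H$ is $P_e=c_e(d_e^T\xi)^2$. Define
$$r_w=\xi^TL_w\xi,\qquad \sigma_w=\|L_w\xi-r_w\xi\|,\qquad \rho=\min_{w\in\bar U}r_w .$$
A *ranking action* $g\in U$ breaks $\ell$ links of largest power, so $r_g=\rho$. For $\ell<m$, the *margin* $\Delta$ is the $\ell$-th largest power minus the $(\ell+1)$-th largest. If $\Delta>0$, then $g$ is the only minimizer of $r_w$. Along an attack, we evaluate these quantities at $\xi(t)=x(t)/\|x(t)\|$, and write $r=r_{u(t)}$ and $\sigma=\sigma_{u(t)}$.

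**Definition 1 (Exceptional Times).** Let $\mathcal X$ be the set of times at which $u(t)$ does not minimize $x(t)^TL_wx(t)$ over $w\in\bar U$. For $\ell<m$, let $\mathcal X^+=\mathcal X\cup\{t:\Delta(t)=0\}$.

Outside $\mathcal X^+$, the $\ell$ links of highest power are uniquely determined, and the attack fully breaks these links and no others.

The following assumption is used only where it is stated.

**Assumption 1.** The edge connectivity of $\mathcal G$ exceeds $\ell$.

Under Assumption 1, let $\lambda>0$ be the smallest eigenvalue of any $L_w$ with $w\in U$ and $v=0$. Then $L_w\succeq\lambda I$ for every $w\in\bar U$ and every $v$.

**Remark 1 (Admissible Attacks).** We allow fractional actions, as in [5], so that an optimum exists. By Lemma 1 below, an attack that is optimal among the piecewise constant $U$-valued attacks of [3] is also optimal here. Our theorems therefore cover every such best response, including the attack in any saddle point. We do not treat the different problem in which a fixed minimum dwell time is imposed.

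## III. Optimal Strategies

Our main result is the following.

**Theorem 1.** *Under Assumption 1, there is a constant $C$, depending only on the network data, such that for all $T$, $k$, $x_0$, and $v$, every optimal attack satisfies*
$$|\mathcal X^+|\le C(K+1).$$
*If $k$ is nonincreasing, one can take $C=10^6m^2(2+\ln(1/\lambda))^3/(a^2\lambda^9)$.*

### A. From the Maximum Principle to Potential Theory

Let $\Phi(s,t)$ be the transition matrix of an attack, and define
$$Q(t)=\int_t^Tk(s)\Phi(s,t)^T\Phi(s,t)\,ds,\qquad p=Qx,$$
$$V(t)=p^Tx=\int_t^Tk(s)\|x(s)\|^2ds,\qquad W=V/\|x\|^2 .$$
Then
$$\dot p=Lp-kx,\qquad \dot W=2rW-k,\qquad \dot\xi=-(L-rI)\xi,\qquad W\le\|p\|/\|x\|. \tag{1}$$
Along an optimal attack, no other continuation from $x(t)$ gives $\int_t^Tk\|x\|^2$ a value larger than $V(t)$. We use this repeatedly.

We also use an elementary inequality. If $0\preceq Q\preceq NI$ for a scalar $N>0$, then $(I-Q/N)^2\preceq I-Q/N$, and so
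$$\|x-Qx/N\|^2\le\|x\|^2-x^TQx/N. \tag{2}$$

Lemmas 1–3 do not require $\mathcal G$ to be connected. The first is standard.

**Lemma 1.** *An optimal attack exists, and its utility is the supremum of $J$ over piecewise constant $U$-valued attacks. Every optimal attack has the following properties for almost every $t$.*

*(i) The action $u(t)$ maximizes $\sum_ew_ec_e(d_e^Tp)(d_e^Tx)$ over $w\in\bar U$.*

*(ii) If $\ell<m$ and $p$ is a positive multiple of $\xi+\zeta$ with $2\|\zeta\|<\Delta$, then $t\notin\mathcal X^+$.*

*Proof.* See the Appendix. ∎

To apply (ii), we need a lower bound on the margin. Suppose $\ell<m$ and let $g$ be a ranking action at $\xi$. Let $e$ be its broken link of least power, and $e'$ its unbroken link of greatest power. Let $g'$ be obtained by exchanging the two. With $\iota_e=c_ed_e^T\xi$,
$$(L_{g'}-L_g)\xi=\iota_ed_e-\iota_{e'}d_{e'} .$$
Since $|d_e^Td_{e'}|\le1$, the squared norm of this vector is at least $\iota_e^2+\iota_{e'}^2\ge a(P_e+P_{e'})\ge2a\rho/m$. Its component along $\xi$ is $\Delta$, and its orthogonal component has norm at most $\sigma_g+\sigma_{g'}$. Hence
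$$2a\rho/m\le\Delta^2+2\sigma_g^2+2\sigma_{g'}^2. \tag{3}$$

Now fix an optimal attack and an interval $[t_0,t_1)$ on which $v$ is constant. For $t$ in this interval, let $\beta(t)$ be the unique real number with
$$\int_t^{t_1}k(s)e^{-2\beta(t)(s-t)}ds=W(t). \tag{4}$$
The integral stops at $t_1$, whereas $W$ accounts for the entire remaining horizon. This choice lets us treat each interval of the designer separately.

Let $Y_t$ be a random variable on $(0,t_1-t)$ with density $k(t+h)e^{-2\beta(t)h}/W(t)$, and put $\tau(t)=\mathbb EY_t$. The quantities $\beta$ and $\tau$ are analogous to the yield and the duration of a bond.

**Lemma 2 (Monotone Rate).** *The function $\beta$ is locally Lipschitz on $[t_0,t_1)$, and*
$$-\tau\dot\beta=r-\beta\quad\text{a.e.}, \tag{5}$$
$$\sigma_w^2\le(1+1/\tau)(r_w-\beta)\quad\text{for all }w\in\bar U. \tag{6}$$
*In particular, $\beta\le\rho$ and $\beta$ is nonincreasing. If $\ell<m$, then*
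$$2a\rho/m\le(1+1/\tau)\big(4(\rho-\beta)+3\Delta\big). \tag{7}$$

*Proof.* Write (4) as $G(t,\beta)=W(t)-\int_t^{t_1}k$, where
$$G(t,\beta)=\int_t^{t_1}k(s)\big(e^{-2\beta(s-t)}-1\big)ds .$$
The function $G$ is $C^1$. At the solution, $\partial_tG=2\beta W$ and $\partial_\beta G=-2\tau W<0$. By (1), $W-\int_t^{t_1}k$ is locally Lipschitz with derivative $2rW$. The implicit function theorem gives the regularity of $\beta$ and (5).

Fix $t$ and $w$, and let $f(h)=e^{2\beta h}\|e^{-hL_w}\xi\|^2$. Holding $w$ on $[t,t_1)$ cannot beat the optimum, so $\mathbb Ef(Y_t)\le1$. The function $f$ is a nonnegative combination of exponentials, and is therefore convex. Jensen's inequality gives $f(\tau)\le1$.

Let $X\in[0,1]$ be distributed according to the spectral measure of $L_w$ at $\xi$. It has mean $r_w$ and variance $\sigma_w^2$. Put $F(h)=\ln\mathbb Ee^{-2h(X-r_w)}$. Then $F(0)=F'(0)=0$, and $F''(h)$ is four times the variance of $X$ under the relative density $e^{-2hX}/\mathbb Ee^{-2hX}$. This density is at least $e^{-2h}$, so $F''(h)\ge4e^{-2h}\sigma_w^2$. Consequently,
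$$2\tau(r_w-\beta)\ge F(\tau)\ge\sigma_w^2(e^{-2\tau}-1+2\tau)\ge\frac{2\tau^2\sigma_w^2}{1+\tau},$$
where the last step uses $e^{-2\tau}\ge(1-\tau)/(1+\tau)$. This is (6).

To obtain (7), insert (6) into (3) and use $r_g=\rho$, $r_{g'}=\rho+\Delta$, and $\Delta\le1$. ∎

By Lemma 2, the total decrease of $\beta$ controls both the rotation of the state and the occurrence of small margins. The next lemma converts this into a bound on $\mathcal X^+$.

**Lemma 3.** *Let $u$ be optimal and let $v$ be constant on $[t_0,t_1)$. Suppose that $\mu\ge0$, $\epsilon>0$, and $M\ge1$ satisfy*
$$L(t)\succeq\mu I,\qquad \rho(t)\ge\mu+\epsilon,\qquad \|p(s)\|\le Me^{2\mu(s-t)}W(t)\|x(s)\| \tag{8}$$
*whenever $t_0\le t\le s<t_1$. Then*
$$|\mathcal X^+\cap[t_0,t_1)|\le\frac{10^6m^2M^2(2+\ln M)^3}{a^2\epsilon^7}.$$

*Proof.* See the Appendix. ∎

### B. Proof of Theorem 1

First suppose that $k$ is nonincreasing, and extend it by zero beyond $T$. For $t\le s$ and $0<\epsilon\le1$, we have $k(s+h)\le k(t+\epsilon h)$. A change of variables and $L\preceq I$ give
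$$\int_0^\infty k(s+h)e^{-2\epsilon h}dh\le\frac1\epsilon\int_0^\infty k(t+h)e^{-2h}dh\le\frac{W(t)}\epsilon. \tag{9}$$
Since $L\succeq\lambda I$, it follows that $\|Q(s)\|\le W(t)/\lambda$. Apply Lemma 3 with $\mu=0$, $\epsilon=\lambda$, and $M=1/\lambda$ to each of the $K+1$ intervals of the designer. This gives the explicit constant.

Now let $k$ be arbitrary. Since $v$ takes finitely many values, it suffices to bound $|\mathcal X^+\cap[t_0,\bar t)|$ for one interval on which $v$ is constant. We may assume that $t_3:=\bar t-2>t_0$.

Let $\mu$ be the minimum of $\rho$ over the unit sphere of $\mathcal H$, and let $\Xi$ be the set of minimizers. Thus $L_w\succeq\mu I$ for all $w$. By Lemma 5 in the Appendix, each $\phi\in\Xi$ has a positive margin, and it is an eigenvector with eigenvalue $\mu$ for its ranking action $g_\phi$.

Set $\eta=\frac1{20}\min_\Xi\Delta>0$. Each power is $2$-Lipschitz on the unit sphere, so $\Delta$ is $4$-Lipschitz. By Lemma 1(ii), for almost every $t$,
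$$\operatorname{dist}(\xi,\Xi)\le2\eta,\quad p\in\mathbb R_{>0}(\xi+\zeta),\quad \|\zeta\|\le2\eta\quad\Longrightarrow\quad t\notin\mathcal X^+. \tag{10}$$

The proof has four steps. The first estimates $W$, and the others treat three consecutive parts of $[t_0,t_3]$.

*Step 1: A two-sided estimate.* Let $\omega$ be the supremum of $\|Q(\bar t)\|$ over all attacks on $[\bar t,T]$, with $\omega=0$ if $\bar t=T$. Define the nonincreasing function
$$Z(t)=\int_t^{\bar t}k(s)e^{-2\mu s}ds+\omega e^{-2\mu\bar t}.$$
Then $Q(t)\preceq e^{2\mu t}Z(t)I$.

For a lower bound on $W$, let $\chi\le e^{-1}$ be a constant as in Lemma 6 in the Appendix. Take any attack on $[\bar t,T]$. Let $\omega'$ be the largest eigenvalue of its matrix $Q(\bar t)$, with unit eigenvector $\psi$. Fix $\phi\in\Xi$ and $t\le t_3$, and consider the following continuation from $x(t)$:

1. On $[t,t+1]$, steer so that $|\phi^Tx(t+1)|\ge\chi\|x(t)\|$.
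2. Hold $g_\phi$ until $\bar t-1$.
3. On $[\bar t-1,\bar t]$, steer so that $|\psi^Tx(\bar t)|\ge\chi\|x(\bar t-1)\|$.
4. Follow the chosen attack after $\bar t$.

The norm of the state loses at most a factor $e^{-1}$ per unit time. This continuation therefore has $\|x(s)\|\ge\chi^2e^{-\mu(s-t)}\|x(t)\|$ on $[t,\bar t]$, and $|\psi^Tx(\bar t)|\ge\chi^2e^{-\mu(\bar t-t)}\|x(t)\|$. Compare it with the optimal attack and let $\omega'\to\omega$. With $M=\chi^{-4}$, we obtain
$$\frac{Z(t)}M\le e^{-2\mu t}W(t)\le e^{-2\mu t}\frac{\|p(t)\|}{\|x(t)\|}\le Z(t),\qquad t_0\le t\le t_3. \tag{11}$$

Let $t_2$ be the first time in $[t_0,t_3]$ with $Z(\bar t)\ge\eta^2Z(t)$, or $t_3$ if there is none. Let $\Omega$ be the set of unit $\xi\in\mathcal H$ with $\phi^T\xi>\sqrt{1-\eta^2}$ for some $\phi\in\Xi$. Let $t_1$ be the infimum of the times in $[t_0,t_2)$ with $\xi(t)\in\Omega$, or $t_2$ if there are none.

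*Step 2: The interval $[t_0,t_1)$.* By compactness, there is an $\epsilon>0$ such that $\rho\ge\mu+\epsilon$ outside $\Omega$. The last condition in (8) follows from (11) and the monotonicity of $Z$. Lemma 3 thus bounds $|\mathcal X^+\cap[t_0,t_1)|$.

*Step 3: The interval $(t_1,t_2)$.* Suppose that $t<t_2$ and $\phi^T\xi(t)>\sqrt{1-\eta^2}$ with $\phi\in\Xi$. Then $\|\xi-\phi\|^2\le2\eta^2$, and the ranking action at $\xi$ is $g_\phi$. Comparison with holding $g_\phi$ gives
$$W(t)\ge(1-\eta^2)e^{2\mu t}\big(Z(t)-Z(\bar t)\big)\ge(1-2\eta^2)e^{2\mu t}Z(t).$$
By (2), with $N=e^{2\mu t}Z(t)$, we have $\|\xi-Q\xi/N\|^2\le2\eta^2$. Hence (10) applies. At almost every such time, $t\notin\mathcal X^+$ and $u(t)=g_\phi$, and then
$$\frac d{dt}\phi^T\xi=(r-\mu)\phi^T\xi\ge0.$$
So the inequality $\phi^T\xi>\sqrt{1-\eta^2}$, once satisfied, persists until $t_2$. It follows that $|\mathcal X^+\cap(t_1,t_2)|=0$.

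*Step 4: The interval $[t_2,t_3]$.* Assume $t_2<t_3$, so that $Z(t_2)\le\eta^{-2}Z(t_3)$. Put $\pi=p/\|p\|$ and
$$E=\pi^TL\pi+\xi^TL\xi-2\mu\ge0.$$
By (1) and (11),
$$\frac d{dt}\ln\frac{e^{-2\mu t}\|p\|}{\|x\|}=E-\frac{k\,p^Tx}{\|p\|^2}\ge E-\frac kW\ge E+M\frac{\dot Z}Z .$$
Integrating and using (11) again gives
$$\int_{t_2}^{t_3}E\,dt\le\ln M+2M\ln(1/\eta). \tag{12}$$

Regard $E$ as a continuous function of $w\in\bar U$ and of unit vectors $\xi,\pi\in\mathcal H$ with $\pi^T\xi\ge0$. The last inequality holds along the attack because $p^Tx=V>0$. By Lemma 5, $E$ vanishes only if $\pi=\xi\in\Xi$. By compactness, there is an $\epsilon'>0$ such that $E<\epsilon'$ implies $\operatorname{dist}(\xi,\Xi)\le2\eta$ and $\|\pi-\xi\|\le2\eta$. By (10), $|\mathcal X^+\cap[t_2,t_3]|$ is at most the right side of (12) divided by $\epsilon'$.

The remaining interval $[t_3,\bar t)$ has length $2$. The constants $\eta,M,\epsilon,\epsilon'$ depend only on the network data and the value of $v$, so the theorem follows. ∎

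### B′. Static Designers and Infinite Horizons

For a static designer, Lemma 2 gives much smaller bounds in integral form.

**Theorem 2.** *Suppose that Assumption 1 holds, $K=0$, and $k$ is nonincreasing. For every optimal attack and every measurable choice $g(t)$ of ranking actions,*
$$\int_0^T(r-\rho)\,dt\le\frac12\ln\frac{\rho(0)}\lambda,\qquad \int_0^T\|u-g\|_\infty\,dt\le\frac{3m}{a\lambda}.$$
*In particular, a $U$-valued optimal attack differs from $g$ for a total time of at most $3m/(a\lambda)$.*

*Proof.* Use (4) on $[0,T)$. Since $L\succeq\lambda I$, we have $\lambda\le\beta\le\rho\le1$. The density of $Y_t$ is a nonincreasing function times an exponential density of rate $2\beta$, so $\tau\le1/(2\beta)$. By (5), $r-\rho\le-\dot\beta/(2\beta)$, which integrates to the first bound.

Every $w\in U\setminus\{g\}$ has $r_w\ge\rho+\Delta$. Writing $u$ as a convex combination of points of $U$ gives $\Delta\|u-g\|_\infty\le r-\rho$. Multiply (7) by $\|u-g\|_\infty\le1$ to obtain
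$$\frac{2a\beta}m\|u-g\|_\infty\le4(1+1/\tau)(r-\beta)=-4(1+\tau)\dot\beta\le-\frac{6\dot\beta}\beta .$$
Dividing by $2a\beta/m$ and integrating gives the second bound. ∎

**Theorem 3.** *Suppose that Assumption 1 holds, $T=\infty$, and $k(t)=e^{-\alpha t}$ with $\alpha\ge0$. After a finite time, every optimal attack is almost everywhere equal to a constant action, which is the unique ranking action at all later times.*

*Proof.* Since $\|\Phi(s,t)\|\le e^{-\lambda(s-t)}$, the utility and its first variation converge uniformly over all attacks. Thus Lemma 1 remains valid. After the last switch of $v$, the proof of Lemma 2 applies with $t_1=\infty$. Here $\beta\in[\lambda,1]$, and $\tau=1/(\alpha+2\beta)$ is bounded above and away from zero.

By (5) and (6), the functions $r-\beta$, $\rho-\beta$, and $\sigma^2$ are integrable. The function $\rho-\beta$ is also Lipschitz, so it tends to zero. Then (7) gives $\liminf\Delta>0$.

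By (9), condition (8) holds with $\mu=0$, $\epsilon=\lambda$, and $M=1/\lambda$. Letting $s\to\infty$ in (15) and (16) of the Appendix gives
$$\frac{\|p-Wx\|}{W\|x\|}(t)\le\frac2\lambda\int_t^\infty e^{-\lambda(s-t)}\sigma(s)\,ds,$$
which tends to zero because $\sigma\in L^2$. By Lemma 1(ii), $u(t)$ is the unique ranking action for almost all large $t$. The powers are continuous and the margin stays positive, so this action is constant. ∎

**Remark 2 (Scope).** These theorems describe optimal attacks along their own trajectories. They do not say that following the ranking rule from $x_0$ is nearly optimal. A short deviation can move the state to a direction that decays much more slowly, as the next example shows.

### C. An Illustrative Example

**Proposition 1.** *There are network data on four nodes satisfying Assumption 1, and a constant $c>0$, with the following property. For every $K\ge0$, there are $T$, $x_0$, and $v$ with $K$ switches such that, for $k\equiv1$, every optimal attack has $|\mathcal X|\ge c(K+1)$.*

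*Proof.* Give links $12,23,34$ weight $1$ and links $13,24$ weight $\delta$. Let $\ell=1$ and $0<\delta\le b\le1$. Divide the horizon into $K+1$ phases of length $1/\delta$. The designer strengthens links $13$ and $24$ in alternate phases, beginning with $13$. Put
$$x_0=\phi=\frac{(3,-1,-1,-1)^T}{\sqrt{12}},\qquad \phi'=\frac{(-1,-1,-1,3)^T}{\sqrt{12}},$$
and define $f=1-(\phi^T\xi)^2$ and $f'=1-(\phi'^T\xi)^2$. Since $\|L\|\le8$, we have $|\dot f|\le16$.

When $b=\delta=0$, only link $12$ has positive power at $\pm\phi$, and breaking it gives $\dot f=-2r(1-f)\le-2f(1-f)$. By continuity, we can fix $\eta\in(0,1/10)$ and then $b>0$ such that, for all $\delta\le b$,
$$\eta\le f\le2\eta\ \text{ and }\ t\notin\mathcal X\quad\Longrightarrow\quad\dot f<0. \tag{13}$$

We claim that, for small $\delta$, an optimal attack reaches $f\le\eta$ in every phase in which $24$ is strengthened. Let such a phase start at $t$. For $\delta=0$, its graph consists of the triangle $234$ and the bridge $12$, so $\rho$ vanishes only at $\pm\phi$. Hence $f\ge\eta$ implies $\rho\ge\epsilon$ for some $\epsilon>0$ independent of $\delta$.

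A connected unweighted graph on four nodes has algebraic connectivity greater than $1/2$. Thus $\lambda\ge\delta/2$, and $W\le1/\delta$ at all times. If $f>\eta$ throughout the phase, then
$$W(t)\le\frac1{2\epsilon}+\frac{e^{-2\epsilon/\delta}}\delta,$$
which stays bounded as $\delta\to0$.

On the other hand, apply Lemma 6 to the graph with $\delta=0$, and let $\chi$ be its constant. Restoring $\delta$ changes a unit-time transition matrix by at most $4\delta$. For small $\delta$, the adversary can therefore achieve $|\phi^Tx(t+1)|\ge\frac\chi2\|x(t)\|$. If link $12$ is broken from then on, $\|L\phi\|\le2\delta$ during the phase. So $|\phi^Tx|\ge\frac\chi4\|x(t)\|$ for a further time $\chi/(8\delta)$. This gives $W(t)\ge\chi^3/(128\delta)$, a contradiction for small $\delta$. The choice of $\delta$ does not depend on $K$.

By symmetry, $f'\le\eta$ at some time in each of the other phases. At such a time $f>2\eta$, because $|\phi^T\phi'|=1/3$. Hence $f$ crosses $[\eta,2\eta]$ upward at least $(K+1)/2$ times. By (13), each crossing contributes at least $\eta/16$ to $|\mathcal X|$. ∎

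## IV. Adversaries That Can Disconnect the Network

Without Assumption 1, the adversary can preserve some states indefinitely. We first show that an optimal attack that comes close to such a state keeps the corresponding links broken. The lemma allows any weighting and does not require connectivity.

**Lemma 4.** *Let $y\in\mathcal H$ be a unit vector for which $\mathcal F=\{e:d_e^Ty\ne0\}$ has at most $\ell$ links. There is an $\eta_y>0$, depending only on $y$ and the network data, with the following property. Suppose an optimal attack satisfies $\|\vartheta x(t')-y\|<\eta_y$ for some $\vartheta>0$. Then, for almost every $t\ge t'$, the links of $\mathcal F$ are fully broken, and their powers are positive and exceed those of all other links.*

*Proof.* By scaling, take $\vartheta=1$. Suppose $\|x(t)-y\|<\eta$ at a time $t<T$. If $\mathcal F$ is held broken from $t$ onward, then $Ly=0$, so $\|x\|^2-\|x-y\|^2$ is constant. This continuation keeps $\|x\|^2\ge\|x(t)\|^2-\eta^2$.

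With $N=\int_t^Tk$, optimality and (2) now give $\|x(t)-p(t)/N\|\le\eta$. Hence both $c_e(d_e^Tx)^2$ and $c_e(d_e^Tp)(d_e^Tx)/N$ are within $O(\eta)$ of $c_e(d_e^Ty)^2$, uniformly in $v$. For small $\eta$, both families are positive on $\mathcal F$ and strictly larger there than on its complement.

By Lemma 1(i), $\mathcal F$ is fully broken at almost every such time. Then $\frac d{dt}(x-y)=-L(x-y)$, so the inequality $\|x-y\|<\eta$ persists. ∎

**Theorem 4.** *For any network data there is a constant $C$ such that, for all $T$, $x_0$, $v$, and nonincreasing $k$, every optimal attack satisfies*
$$|\mathcal X|\le C\big(K+1+\ln(1+T)\big).$$

*Proof.* We use induction on $\ell$, allowing disconnected graphs and any $x_0\in\mathcal H$. If $\ell=0$ or $x_0=0$, then $\mathcal X$ is empty.

Otherwise, let $\Omega$ be the union of the open balls of radius $\eta_y$ about the vectors $y$ of Lemma 4. These vectors are exactly the zeros of $\rho$ on the unit sphere of $\mathcal H$. By compactness, there is an $\epsilon\in(0,1]$ such that $\rho\ge\epsilon$ outside $\Omega$, for every value of $v$. Let $t^\star$ be the infimum of the times with $\xi(t)\in\Omega$, or $T$ if there are none.

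*Step 1: Before $t^\star$.* Put $D'=1+\epsilon^{-1}\ln(1+T)$. For $t\le s<t^\star-D'$, the bound $\|p(s)\|\le\int_s^Tk\|x\|$ gives
$$\frac{\|p(s)\|}{\|x(s)\|}\le\int_0^\infty k(s+h)e^{-\epsilon h}dh+Te^{-\epsilon D'}k(t+1)\le\frac5\epsilon W(t).$$
Here we used (9) and $W(t)\ge k(t+1)\int_0^1e^{-2h}dh\ge k(t+1)/3$. Apply Lemma 3, with $\mu=0$ and $M=5/\epsilon$, to each interval of the designer within $[0,t^\star-D')$. This yields $|\mathcal X\cap[0,t^\star)|\le C_1(K+1)+D'$, where $C_1$ depends only on the network data.

*Step 2: After $t^\star$.* If $t^\star<T$, choose $t'<\min(T,t^\star+1)$ with $\xi(t')\in\Omega$. By Lemma 4, a nonempty set $\mathcal F$ remains broken after $t'$. Let $x'$ be the projection of $x$ onto the span of $\{d_e:e\notin\mathcal F\}$. Under any attack that keeps $\mathcal F$ broken, $x-x'$ is constant and $x'$ follows the dynamics on $\mathcal G-\mathcal F$.

The restriction of $u$ to the remaining links is therefore optimal on $[t',T]$ for this smaller graph, with budget $\ell-|\mathcal F|$. The links of $\mathcal F$ have the highest powers, so obeying the ranking rule in the smaller problem implies obeying it in the original one. Apply the induction hypothesis and take the largest constant over the finitely many sets $\mathcal F$. ∎

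The logarithm is necessary, and the restriction on $k$ cannot simply be dropped.

**Proposition 2.** *There are network data on five nodes, with $v\equiv0$, such that the following statements hold for all large $T$ and suitable initial states depending on $T$ and $k$.*

*(i) For $k\equiv1$, every optimal attack has $|\mathcal X|\ge\frac17\ln T-1$.*

*(ii) For $k(t)=e^{2t}$, every optimal attack has $|\mathcal X|\ge T/4-1$.*

*Proof.* Take the triangle $123$ together with links $34$ and $45$, all of weight $1$, and let $\ell=2$. For a time $t_1\in(0,T)$ chosen below, put
$$y=\frac{(2,2,2,-3,-3)^T}{\sqrt{30}},\qquad x_0=Ry+(1,-1,0,h,-h)^T,\qquad 2h^2=e^{-6t_1}.$$
Lemma 4 is unaffected by the choice of time unit. For a large fixed $R$, it shows that every optimal attack breaks link $34$ throughout.

Thus $\|x\|^2=R^2+E_1+E_2$, where $E_1$ and $E_2$ are the sums of squared deviations from the mean within $\{1,2,3\}$ and $\{4,5\}$. One unit of budget remains, so
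$$2e^{-6t}\le E_1(t)\le2e^{-2t},\qquad E_2(t)=e^{-6t_1}\exp\Big(-4\int_0^t(1-u_{45})\,ds\Big).$$

The three values $(d_e^Tx)^2$ on the triangle sum to $3E_1$. For $t<t_1$, one of them therefore exceeds $(x_4-x_5)^2=2E_2$. Link $34$ also outranks link $45$. So the ranking rule requires $u_{45}=0$ on $[0,t_1)$.

Suppose $|\mathcal X|<t_1-1$. Then $E_2\le e^{-4}e^{-6t_1}$ after $t_1$. Comparison with breaking $34$ and $45$ permanently gives
$$(1-e^{-4})e^{-6t_1}\int_{t_1}^Tk\,dt\le2\int_0^Tk(t)e^{-2t}dt .$$
For large $T$, this fails when $k\equiv1$ and $t_1=\frac17\ln T$. It also fails when $k=e^{2t}$ and $t_1=T/4$. ∎

## V. Conclusion

The potential-theoretic strategy is not optimal at all times, but optimal attacks can depart from it only to a limited extent. When the adversary cannot disconnect the network, the total time of departure is bounded by a constant per interval of the designer's schedule. For arbitrary budgets and nonincreasing weightings, an additional term logarithmic in the horizon suffices and is sometimes needed.

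We have not optimized the dependence of the constants on the network, and we have not excluded Zeno behavior at the exceptional times. The monotonicity in Lemma 2 relies on the player being a maximizer, so the corresponding question for the designer remains open.

## Appendix

### A. Proof of Lemma 3

We may assume the interval is nonempty. Then (8) forces $\epsilon\le1$ and $\ell<m$. For $t_0\le t\le s\le t_1$ with $t<t_1$, it also gives
$$W(s)\le Me^{2\mu(s-t)}W(t),\quad \|x(s)\|\le e^{-(\mu+\epsilon)(s-t)}\|x(t)\|,\quad V(s)\le Me^{-2\epsilon(s-t)}V(t). \tag{14}$$
Put $D=(2+\ln M)/\epsilon$ and $\mathcal I=[t_0,t_1-D]$. If $\mathcal I$ is empty, the claim is immediate. Otherwise we bound the rotation of the state, then the angle between state and costate, and finally compare this angle with the margin.

*Step 1: Rotation of the state.* We claim that $\beta\ge\mu+\epsilon/2$ on $\mathcal I$. If this fails at $t$, put $t'=t+1/\epsilon$. By (4) and (14),
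$$V(t)\ge\int_t^{t_1}k(s)e^{\epsilon(s-t)}\|x(s)\|^2ds\ge\big(V(t)-V(t')\big)+2\big(V(t')-V(t_1)\big).$$
Hence $V(t')\le2V(t_1)\le2Me^{-2(1+\ln M)}V(t')<V(t')$, a contradiction.

Since $\beta$ is nonincreasing, for $t\in\mathcal I$ and $0\le h<t_1-t$ we have
$$\mathbb P(Y_t>h)\le e^{-2\beta(t)h}\frac{W(t+h)}{W(t)}\le Me^{-\epsilon h}.$$
Integrating $\min(1,Me^{-\epsilon h})$ gives $\tau\le(1+\ln M)/\epsilon$, so $1+\tau\le D$ on $\mathcal I$.

Define $B=(1+1/\tau)(r-\beta)=-(1+\tau)\dot\beta$. On $\mathcal I$ we have $0\le\beta\le1$, and $\sigma^2\le B$ by (6). Also $\sigma\le1$ everywhere. Therefore
$$\int_{\mathcal I}B\,dt\le D,\qquad\int_{t_0}^{t_1}\sigma^2dt\le2D .$$

*Step 2: The angle between state and costate.* Let $q=p-Wx$ and $z=\|q\|/(W\|x\|)$. Then $p$ is a positive multiple of $\xi+\zeta$ with $\|\zeta\|=z$. Moreover $q\perp x$, so $\|q\|\le\|p\|$. By (1),
$$\dot q=Lq+2W(L-rI)x .$$
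Integrate the derivative of $\Phi(s,t)^Tq(s)$ with respect to $s$, and use $\|\Phi(s,t)\|\le e^{-\mu(s-t)}$. For $t\le s<t_1$, this gives
$$z(t)\le\kappa(t,s)z(s)+2\int_t^s\kappa(t,s')\sigma(s')\,ds',\qquad \kappa(t,s)=e^{-\mu(s-t)}\frac{W(s)\|x(s)\|}{W(t)\|x(t)\|}. \tag{15}$$
By (8) and (14),
$$\kappa(t,s)\le Me^{-\epsilon(s-t)},\qquad\kappa(t,s)z(s)\le Me^{-\epsilon(s-t)}. \tag{16}$$

The margin supplied by (7) is only of order $\tau$ when $\tau$ is small. We therefore need a bound on $z$ that is proportional to $\tau$. Fix $t\in\mathcal I$ and $0\le h\le1$. Since $L\preceq I$ and $\beta(t)\ge0$,
$$\frac{V(t+h)}{V(t)}\le1-\mathbb E\big[e^{-2Y_t}\mathbf 1_{\{Y_t\le h\}}\big]\le\mathbb P(Y_t>h)+2\tau .$$
As $\|x(t)\|\le3\|x(t+h)\|$, it follows that
$$\kappa(t,t+h)\le3\big(\mathbb P(Y_t>h)+2\tau\big). \tag{17}$$
The right side is nonincreasing in $h$. Its integral over $[0,1]$ is at most $9\tau$. By Markov's inequality, so is its value at $h=1$.

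Extend $\sigma$ by zero outside $[t_0,t_1)$, and define
$$S(t)=\sup_{h>0}\Big(\frac1h\int_t^{t+h}\sigma^2\Big)^{1/2}.$$
The one-sided Hardy–Littlewood maximal inequality [9] states that $|\{S>\vartheta\}|\le\vartheta^{-2}\int\sigma^2$ for every $\vartheta>0$. In addition, every nonincreasing $f\ge0$ satisfies
$$\int_0^\infty f(h)\sigma(t+h)\,dh\le S(t)\int_0^\infty f .$$
For indicators of intervals $[0,h]$ this is the Cauchy–Schwarz inequality, and the general case follows by superposition.

Apply (15) and (16) at time $t+1$, and let $s\uparrow t_1$. We obtain
$$z(t+1)\le3Me^{-\epsilon(t_1-t)}+6MS(t)/\epsilon .$$
Now apply (15) with $s=t+1$, together with (17):
$$z(t)\le9\tau\big(z(t+1)+2S(t)\big)\le9M\tau\big(3e^{-\epsilon(t_1-t)}+8S(t)/\epsilon\big). \tag{18}$$

*Step 3: Comparison with the margin.* Put $\gamma=a\epsilon/m$ and $\theta=\gamma/(600MD)$. Consider a time $t\in\mathcal I$ at which
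$$B\le\gamma/4,\qquad e^{-\epsilon(t_1-t)}\le\theta,\qquad S\le\epsilon\theta .$$
By (7), $2\gamma\le4B+3(1+1/\tau)\Delta$, so $\Delta\ge\gamma\tau/(3D)$. By (18), $2z\le198M\tau\theta<\gamma\tau/(3D)$. By Lemma 1(ii), almost every such time lies outside $\mathcal X^+$.

By Step 1 and the maximal inequality, the remaining times have measure at most
$$D+\frac{4D}\gamma+\frac{\ln(1/\theta)}\epsilon+\frac{2D}{(\epsilon\theta)^2}.$$
Each of the first three terms is at most $D/(\epsilon\theta)$, and $\epsilon\theta\le1/600$. The total is therefore at most
$$\frac{2.01\,D}{(\epsilon\theta)^2}\le\frac{10^6m^2M^2D^3}{a^2\epsilon^4},$$
which is the stated bound. ∎

### B. Technical Results

*Proof of Lemma 1.* The set of attacks is weak-* sequentially compact in $L^\infty$. The trajectories are uniformly Lipschitz and $L$ is affine in $u$. By the Arzelà–Ascoli theorem and uniqueness of solutions, weak-* convergence of attacks implies uniform convergence of trajectories. Hence $J$ attains its maximum.

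Any attack is a weak-* limit of piecewise constant $U$-valued attacks: on each cell of a fine partition, time-share points of $U$ so as to reproduce its average. This proves the statement about the supremum.

The derivative of $J$ at $u$ toward another attack $u'$ is
$$\int_0^T\sum_e(u'_e-u_e)\,c_e(d_e^Tp)(d_e^Tx)\,dt .$$
It is nonpositive at an optimum. Taking $u'(t)$ to be the first maximizing point in a fixed ordering of $U$ proves (i).

For (ii), each score $c_e\,d_e^T(\xi+\zeta)\,d_e^T\xi$ differs from $P_e$ by at most $2c_e\|\zeta\|\le\|\zeta\|<\Delta/2$. The scores of the $\ell$ links of highest power are thus positive and exceed all the others. The ranking action is then the only maximizer in (i). ∎

**Lemma 5.** *Suppose that Assumption 1 holds, and fix the conductances. Let $\mu$ be the minimum of $\rho$ over the unit sphere of $\mathcal H$. If $\phi^TL_w\phi=\mu$ for a unit $\phi\in\mathcal H$ and some $w\in\bar U$, then $\Delta(\phi)>0$, the action $w$ is the ranking action at $\phi$, and $\mu$ is a simple eigenvalue of $L_w$ with eigenvector $\phi$.*

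*Proof.* We have $L_{w'}\succeq\mu I$ for all $w'\in\bar U$, and $\mu\ge\lambda>0$. So $\phi$ is an eigenvector of $L_g$ for every ranking action $g$ at $\phi$. If $\Delta(\phi)=0$, then both $g$ and $g'$ in (3) are ranking actions. The right side of (3) would vanish, which is impossible. Hence $\Delta(\phi)>0$ and $w=g$.

Let $e$ be a link broken by $g$. If the eigenspace had dimension at least two, it would contain a unit vector $\phi'$ with $d_e^T\phi'=0$. By the first part, $g$ would be the ranking action at $\phi'$ with positive margin. But then $P_e(\phi')>0$, a contradiction. ∎

The last lemma is a fixed-time form of the irreducibility argument familiar from the stability theory of switched systems [10]. It does not use the normalization of time.

**Lemma 6.** *Fix positive conductances on a connected graph, and let $\ell\ge1$. There is a $\chi>0$ such that, for all unit $\xi,\psi\in\mathcal H$, some attack on $[0,1]$ satisfies $|\psi^T\Phi(1,0)\xi|\ge\chi$.*

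*Proof.* The supremum of $|\psi^T\Phi(1,0)\xi|$ over attacks is lower semicontinuous in $(\xi,\psi)$. By compactness, it suffices to show that it never vanishes.

Suppose it vanishes at $(\xi,\psi)$. For any finite sequence of actions $w_i$, the analytic function $\psi^T\prod_ie^{-h_iL_{w_i}}\xi$ vanishes on the simplex $h_i\ge0$, $\sum_ih_i=1$. It therefore vanishes on the whole hyperplane $\sum_ih_i=1$.

Let $L_0$ be the Laplacian with no broken link, and let $L^{(j)}$ be the Laplacian with only link $e_j$ broken. For any links $e_1,\dots,e_N$ and all real $s_1,\dots,s_N$, we obtain
$$\psi^Te^{-L_0}\big(e^{s_NL_0}e^{-s_NL^{(N)}}\big)\cdots\big(e^{s_1L_0}e^{-s_1L^{(1)}}\big)\xi=0 .$$
Differentiate once in each $s_j$ at zero. Since $L_0-L^{(j)}=c_{e_j}d_{e_j}d_{e_j}^T$, this gives
$$(\psi^Te^{-L_0}d_{e_N})(d_{e_N}^Td_{e_{N-1}})\cdots(d_{e_2}^Td_{e_1})(d_{e_1}^T\xi)=0 .$$

Both $\xi$ and $e^{-L_0}\psi$ are nonzero vectors in $\mathcal H$, so we can choose $e_1$ and $e_N$ to make the two outer factors nonzero. By connectivity, these links can be joined by a sequence in which consecutive links share a node. Then every factor is nonzero, a contradiction. ∎
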